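# How large a mini-batch does momentum need in SARAH? A sharp stability threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variance reduction; Momentum; Mini-batch size; Lower bounds; Stochastic optimization

## Abstract

SARAH-M combines the recursive gradient estimator SARAH with Nesterov momentum, restarted at every full gradient. We determine, up to absolute constants, the mini-batch size it needs in the worst case over smooth, strongly convex finite sums. With step size $\eta\le 1/L$, momentum $\beta$ and long inner loops, the threshold is

$$\frac{\eta L}{1-\beta}+\min\left\{\frac{\eta L}{(1-\beta)^2},\ \frac{(\eta L)^2}{(1-\beta)^3}\right\}.$$

Above the threshold the last iterate converges linearly, and below it the error can grow geometrically with high probability. The second term is absent for quadratic objectives. Under Nesterov's tuning, SARAH-M needs batches of order $\min\{n,\kappa\}$ even in dimension one, where $\kappa$ is the condition number. The same iteration with the SVRG estimator needs only $\sqrt\kappa$. With single samples, the largest safe step size is of order $(1-\beta)^{3/2}/L$.

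## 1. Introduction

Many training problems in machine learning take the finite-sum form

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is convex and $L$-smooth and $F$ is $\mu$-strongly convex. Three techniques for solving (1) meet in this work.

**Momentum:** With exact gradients, Nesterov's extrapolation lowers the iteration count from order $\kappa=L/\mu$ to order $\sqrt\kappa$ (Nesterov, 2004).

**Recursive gradients:** SARAH adds sampled gradient differences to an occasional full gradient (Nguyen et al., 2017a). Every sampling error stays in the estimator until the next full gradient.

**Mini-batching:** Averaging $b$ samples divides the variance of each error by about $b$.

Yang (2024) combined the three in SARAH-M. Momentum lengthens the steps, and longer steps cause larger errors, which SARAH retains. We therefore ask how large a batch a given momentum requires, and whether quadratic models predict the answer. Our contributions are as follows.

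1. We prove linear convergence of the last iterate for every $\beta\in[0,1)$, under a batch condition that involves neither $\kappa$ nor the inner loop length (Theorem 1).
2. We show that this condition is necessary up to a constant factor (Theorem 4). For $\eta$ of order $1/L$, a one-dimensional example shows this for every even $n$ (Theorem 3).
3. We show that a much weaker condition suffices for quadratic objectives (Theorem 2).
4. We deduce that the best safe tuning needs order $\sqrt\kappa+\kappa/\sqrt b$ iterations to halve the error, up to a factor $\log 2b$. On quadratics, order $\sqrt\kappa+\kappa/b$ is enough (Corollary 3).

Section 2 discusses earlier work and Section 3 gives the assumptions. Sections 4 and 5 treat convergence and divergence, and Section 6 concludes. Proofs are in the appendices.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, $F_S=|S|^{-1}\sum_{i\in S}f_i$ and $w_*=\arg\min F$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

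## 2. Related work

Yang (2024) states a linear rate for SARAH-M that is meaningful only when $\beta<\eta$. The passage from (A.2) to (A.3) in its proof discards a nonnegative term from the larger side of an inequality, so we do not use that result.

The closest method is Acc-Prox-SVRG (Nitanda, 2014), essentially the same iteration with the SVRG estimator. It reduces the error by a constant factor in $O(\sqrt\kappa+\kappa/b)$ inner iterations. Our lower bound shows that this guarantee cannot be transferred to SARAH.

Recursive estimators have also been combined with other momentum schemes. Wang et al. (2019) treat non-convex problems with a batch size tied to the loop length. Driggs et al. (2022) accelerate SARAH without restarts, using step sizes that shrink with the expected loop length. Choquette-Choo et al. (2024) accelerate a reweighted recursive estimator for private optimization. These works give sufficient conditions for their schemes.

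Batch-size thresholds for momentum with plain stochastic gradients have been studied on quadratic models (Velikanov et al., 2023; Morwani et al., 2026; Wang et al., 2026). Theorem 2 is the SARAH counterpart of the familiar scaling $\eta L\lesssim b(1-\beta)$ and is included for contrast. Assran and Rabbat (2020) show that Nesterov's method with plain stochastic gradients can diverge on quadratic finite sums. Our examples diverge at parameters for which every quadratic is solved.

Our Lyapunov function uses geometrically weighted convexity inequalities. This device comes from the multipliers of Zames and Falb (1968), which Lessard et al. (2016) brought into optimization. What we add is a function that makes no reference to the minimizer, and so can absorb errors that never decay.

## 3. Preliminaries

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $F$ is $\mu$-strongly convex.

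Let $D(w,v)=F(w)-F(v)-\langle\nabla F(v),w-v\rangle$. By Theorem 2.1.5 of Nesterov (2004),

$$\|\nabla F(w)-\nabla F(v)\|^2\le L\min\{2D(w,v),\ \langle\nabla F(w)-\nabla F(v),w-v\rangle\},\tag{2}$$

and likewise for each $F_S$. Throughout, $n\ge2$, $0<\eta\le1/L$ and $0\le\beta<1$. We put

$$h=\eta L,\quad q=\eta\mu,\quad\delta=1-\beta,\quad\nu=\frac{n-b}{b(n-1)}\le\frac1b,\quad\tau=\frac\delta q+\frac1\delta,$$

$$\Psi=\Psi(h,\delta)=\frac h\delta+\min\left\{\frac h{\delta^2},\frac{h^2}{\delta^3}\right\}.$$

Replacing $f_i$ by $\eta f_i$ and the step size by 1 leaves the iterates unchanged. All auxiliary quantities, constructions and proofs use this normalization, in which $\eta=1$, $L=h$ and $\mu=q$.

**Definition 1.** A tuning $(\eta,\beta,m)$ of Algorithm 1 below is *safe* for $(L,\mu,b)$ if some $K<\infty$ satisfies $\sup_s\mathbb E\|\nabla F(\tilde w_s)\|^2\le K\|\nabla F(\tilde w_0)\|^2$ for all starting points and all problems, of any size and dimension, that obey Assumptions 1 and 2.

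## 4. SARAH with momentum above the threshold

### 4.1. SARAH-M

We study Algorithm 2 of Yang (2024) with constant momentum.

**Algorithm 1 (SARAH-M).** Given $\tilde w_0,\eta,\beta,b,m$, repeat for $s=1,2,\dots$:

1. Set $v_0=\tilde w_{s-1}$, $G_0=\nabla F(v_0)$ and $v_1=w_1=v_0-\eta G_0$.
2. For $k=1,\dots,m$, draw an independent uniform $b$-subset $S_k\subseteq[n]$ and set
$$\begin{aligned}G_k&=\nabla F_{S_k}(v_k)-\nabla F_{S_k}(v_{k-1})+G_{k-1},\\ w_{k+1}&=v_k-\eta G_k,\qquad v_{k+1}=w_{k+1}+\beta(w_{k+1}-w_k).\end{aligned}$$
3. Set $\tilde w_s=w_{m+1}$.

**Remark.** The following intuition explains $\Psi$. In a flat region, momentum builds up steps of length $\eta\|G_0\|/\delta$. If the iterate then enters a region of curvature $L$, each step adds an error of variance about $\nu(h/\delta)^2\|G_0\|^2$. The resulting oscillation can last $\min\{1/h,1/\delta\}$ steps. The product of these two quantities gives the second term of $\Psi$. Such a change of curvature cannot occur on a quadratic.

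### 4.2. Convergence analysis

Fix one outer iteration, and let $\mathbb E_k$ denote expectation given $S_1,\dots,S_k$. For $k\ge1$ define

$$u_k=w_{k+1}-w_k,\quad d_k=v_{k+1}-v_k,\quad t_k=G_k+\delta u_k,$$
$$y_k=\nabla F(v_{k+1})-\nabla F(v_k),\quad\xi_k=G_{k+1}-G_k-y_k,\quad J_k=\langle y_k,d_k\rangle.$$

The variance formula for sampling without replacement (as in Nguyen et al., 2017b) and (2) give

$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k\|\xi_k\|^2\le\nu hJ_k,\qquad\|y_k\|^2\le J_k.\tag{3}$$

Let $\theta=\delta/2$ and $r=1-\theta$. Starting from $a_1=0$ and $Z_1=G_1$, put

$$x_k=u_k-a_k,\qquad a_{k+1}=a_k+\theta x_k,\qquad Z_{k+1}=rZ_k+\xi_k.$$

With $\hat v_j=v_{\max\{j,1\}}$ and sums over all integers $j<k$, put

$$P_k=\theta\sum_{j<k}r^{k-1-j}D(v_k,\hat v_j),\qquad A_k=\theta\sum_{j<k}r^{k-1-j}\big(\nabla F(v_k)-\nabla F(\hat v_j)\big),$$

and $B_k=A_k+Z_k$. Finally, omitting the index $k$,

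$$\begin{aligned}V&=\tfrac12\|u\|^2+\tfrac12\|a\|^2+P-\tfrac r\theta\langle Z,a\rangle+\tfrac2{\theta^2}\|Z\|^2,\\ \Gamma&=\theta P+\tfrac\theta4\|x\|^2+\tfrac1{16}\|B\|^2+\tfrac2\theta\|Z\|^2,\\ H&=\delta\|u\|^2-2\langle u,t\rangle-\|t\|^2.\end{aligned}$$

The next three lemmas hold under Assumptions 1 and 2.

**Lemma 1.** $\mathbb E_kV_{k+1}\le V_k-\Gamma_k+3\theta^{-2}\mathbb E_k\|\xi_k\|^2$.

*Proof.* See Appendix A.1. □

**Lemma 2.** $\frac12J_k\le H_k-\mathbb E_kH_{k+1}+\frac52\|t_k\|^2+\frac32\mathbb E_k\|\xi_k\|^2$.

*Proof.* See Appendix A.2. □

**Lemma 3.** Let $\lambda=\min\{1,\theta+h/\theta\}$. At every index,
$$\|t\|^2\le32\lambda\Gamma,\qquad|H|\le26\lambda V,\qquad\|G\|^2\le28V,\qquad V\le24\tau\Gamma.$$

*Proof.* See Appendix A.3. □

**Theorem 1.** *Under Assumptions 1 and 2, suppose $\nu\Psi\le10^{-5}$. Then for every $m\ge1$,*

$$\mathbb E\|\nabla F(\tilde w_1)\|^2\le\left(3\cdot10^4\,\nu\Psi+\frac{3000}{\delta^2}e^{-(m-1)/(28\tau)}\right)\|\nabla F(\tilde w_0)\|^2.$$

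*In particular, if $m\ge60\tau\ln(125/\delta)$, then*

$$\mathbb E\|\nabla F(\tilde w_s)\|^2\le2^{-s}\|\nabla F(\tilde w_0)\|^2\quad\text{for all }s.\tag{4}$$

*Proof.* See Appendix A.4. □

**Theorem 2.** *Under Assumptions 1 and 2, if $F$ is quadratic, then (4) holds whenever $\nu h/\delta\le10^{-3}$ and $m\ge700\tau$.*

*Proof.* See Appendix A.5. □

## 5. SARAH with momentum below the threshold

### 5.1. Hard problems

From now on $x$ and $y$ denote coordinates. Let $\varepsilon>0$ be a sufficiently small absolute constant. In Lemma 4 and Appendices B.1–B.4, constants in $O(\cdot)$ do not depend on $\varepsilon$. We use parameters satisfying

$$\ell=\varepsilon^2h,\qquad\vartheta=\varepsilon^2\sqrt h,\qquad\max\{\delta,\sqrt q\}/\varepsilon\le\omega\le\varepsilon^4\sqrt h.\tag{5}$$

The first problem is one-dimensional:

$$f_i(x)=\frac{\omega^2}2x^2+\frac\ell2(1+\varepsilon\sigma_i)x_+^2,\tag{6}$$

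where half of the signs $\sigma_i$ are $+1$ and half are $-1$.

The second problem is built from

$$\varphi(x,y)=\frac{\omega^2}2x^2+\frac\ell2(x+\varepsilon y)_+^2+\frac{\vartheta^2}2y^2.$$

Let $n=2N$ and index the components by $(i,\sigma)\in[N]\times\{\pm1\}$. Take a rooted tree of depth $\bar s$ in which each internal node $\mathsf a$ has children $\mathsf ai^+$ and $\mathsf ai^-$ for $i\in[N]$. Each node carries two coordinates, and

$$f_{i,\sigma}=\sum_{\mathsf a}\varphi(x_{\mathsf a},y_{\mathsf a})+\frac{\vartheta^2}4\sum_{\mathsf a\text{ internal}}\Big[(y_{\mathsf a}+\sigma x_{\mathsf ai^+})^2+(y_{\mathsf a}-\sigma x_{\mathsf ai^-})^2-2y_{\mathsf a}^2\Big].\tag{7}$$

The negative terms cancel against terms of $\varphi$, so each component is convex. Its smoothness constant is at most $\omega^2+2\ell+2\vartheta^2\le h$. Averaging gives

$$F=\sum_{\mathsf a}\varphi(x_{\mathsf a},y_{\mathsf a})+\frac{\vartheta^2}{4N}\sum_{\mathsf a\ne\text{root}}x_{\mathsf a}^2.\tag{8}$$

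In both problems $F$ is $\omega^2$-strongly convex with $w_*=0$, and Assumptions 1 and 2 hold.

In (7), a flat coordinate $x_{\mathsf a}$ hits the wall $x+\varepsilon y=0$ and sets $y_{\mathsf a}$ oscillating. The oscillation writes errors into the flat coordinates of the children. These hit their own walls in the next outer iteration.

### 5.2. Divergence analysis

**Lemma 4.** Assume (5) and $0\le\gamma\le\varepsilon\omega^2$. Run the inner loop with exact gradients on $\varphi(x,y)-\gamma x$ from $v_0=(-1,0)$. There is a set $\mathcal K$ of steps, each with $\omega k=\pi/2+O(\varepsilon)$, such that

$$\sum_{k\in\mathcal K}(v^y_k-v^y_{k-1})^2\ge\frac{\varepsilon^3}2\min\left\{\omega,\frac{\omega^2}{\vartheta^2}\right\}.$$

*Proof.* See Appendix B.2. □

Below, $C$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $n$ be even, $\delta\ge\sqrt q$, $m\ge C/\delta$ and $\nu h^{3/2}/\delta^2\ge C$. Then some problem (6), started at $\tilde w_0=-1$, satisfies $\mathbb E|F'(\tilde w_s)|^2\ge2^s|F'(\tilde w_0)|^2$ for all $s$.*

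*Proof.* See Appendix B.3. □

**Theorem 4.** *Let $\bar\delta=\max\{\delta,\sqrt q,1/m\}$ and suppose $\Psi(h,\bar\delta)\ge Cb$. For every even $n\ge6b^2m^2$ and every $\bar s$, there are a problem (7) and a point $\tilde w_0\ne w_*$ such that*

$$\mathbb P\Big(\|\nabla F(\tilde w_s)\|^2\ge4^s\|\nabla F(\tilde w_0)\|^2\text{ for all }s\le\bar s\Big)\ge\left(1-\frac{3b^2m^2}n\right)^{\bar s}.$$

*In particular, $\mathbb E\|\nabla F(\tilde w_{\bar s})\|^2\ge2^{\bar s}\|\nabla F(\tilde w_0)\|^2$, and the tuning is not safe.*

*Proof.* See Appendix B.4. □

Combining the upper and lower bounds gives three corollaries, proved in Appendix B.5.

**Corollary 1.** *Take $\eta=1/L$, $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $m\ge C\sqrt\kappa\ln(2\kappa)$ and $n$ even. If $\nu\kappa\le5\cdot10^{-6}$, then (4) holds on every problem. If $\nu\kappa\ge4C$, and in particular if $b\le\min\{n/2,\kappa/(8C)\}$, then SARAH-M diverges in mean square on a one-dimensional problem.*

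**Corollary 2.** *Let $\kappa\ge\delta^{-2}$ and $m\ge60\tau\ln(125/\delta)$. Up to absolute constants, the largest safe step size in $(0,1/L]$ is*

$$\frac1L\min\Big\{1,\ \max\big\{b(1-\beta)^2,\ \sqrt b\,(1-\beta)^{3/2}\big\}\Big\}.$$

For $b=1$, the effective step $\eta/(1-\beta)$ is thus limited to order $\sqrt{1-\beta}/L$. It decreases as momentum increases.

**Corollary 3.** *Some safe tuning achieves (4) with $m=O((\sqrt\kappa+\kappa/\sqrt b)\log2b)$. Every safe tuning needs $\Omega(\sqrt\kappa+\kappa/\sqrt b)$ iterations in total to halve $\|\nabla F\|^2$ on some problem. If $F$ is known to be quadratic, $m=O(\sqrt\kappa+\kappa/b)$ suffices for (4).*

**Table 1.** Iterations needed to reduce the error by a constant factor, uniformly in $n$.

| Algorithm | Objective | Iterations |
|---|---|---|
| SARAH (Nguyen et al., 2017a) | general | $O(\kappa)$ |
| Acc-Prox-SVRG (Nitanda, 2014) | general | $O(\sqrt\kappa+\kappa/b)$ |
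| SARAH-M (this work) | quadratic | $O(\sqrt\kappa+\kappa/b)$ |
| SARAH-M (this work) | general | $\sqrt\kappa+\kappa/\sqrt b$, tight up to $O(\log 2b)$ |

## 6. Conclusion

We determined the worst-case stability threshold of SARAH-M up to absolute constants. It is set by changes of curvature, so quadratic analysis underestimates it. As a result, batching gives SARAH-M only a square-root speedup, where it gives a linear speedup to the corresponding SVRG method.

The constants have not been optimized. When $\eta\ll1/L$, the matching lower bound uses large $n$ and high dimension, and the threshold in fixed dimension remains open. Varying momentum and Barzilai–Borwein steps are not covered.

## Appendix A. Proofs of convergence

We omit the index $k$, mark the index $k+1$ by a prime, and write $c=y+\xi=G'-G$. The definitions give

$$d=u-t,\quad u'=d-c,\quad t'=\beta(t+c),\quad A'=rA+y,\quad B'=rB+c.$$

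We also have

$$t=\theta x+rB,\qquad x'=\beta x-B',\qquad d=a+r(x-B).\tag{A.1}$$

The first identity holds at $k=1$, where $B_1=-x_1=G_1$, because $\beta=r-\theta$. At any index it implies the other two. It then propagates, since $\theta x'+rB'=\beta(\theta x+B')=\beta(t+c)$.

### A.1. Proof of Lemma 1

Let $W=\frac12\|u\|^2+\frac12\|a\|^2$. By (A.1), $u'=a+rx-B'$ and $a+rx=d+rB$. Hence

$$\|u'\|^2=\|a+rx\|^2-2\langle B',d\rangle+\|c\|^2-r^2\|B\|^2.$$

Since $\|a+rx\|^2+\|a+\theta x\|^2=2W-2r\theta\|x\|^2$, we obtain

$$W'=W-r\theta\|x\|^2-\tfrac{r^2}2\|B\|^2-\langle B',d\rangle+\tfrac12\|c\|^2.\tag{A.2}$$

Next, average the identity

$$D(v',\hat v_j)=D(v,\hat v_j)+\langle\nabla F(v')-\nabla F(\hat v_j),d\rangle-D(v,v')$$

over $j\le k$ with weights $\theta r^{k-j}$. By (2) and $h\le1$,

$$P'\le rP+\langle A',d\rangle-\tfrac12\|y\|^2.\tag{A.3}$$

Add (A.2) and (A.3), and use $B'-A'=Z'$ together with

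$$\mathbb E_k\|c\|^2=\|y\|^2+\mathbb E_k\|\xi\|^2,\qquad\mathbb E_k\|Z'\|^2=r^2\|Z\|^2+\mathbb E_k\|\xi\|^2,$$
$$\mathbb E_k\langle Z',d\rangle=r\langle Z,a+r(x-B)\rangle,\qquad\mathbb E_k\langle Z',a'\rangle=r\langle Z,a+\theta x\rangle.$$

The terms in $\langle Z,a\rangle$ cancel in $\mathbb E_kV'-V$, leaving

$$\begin{aligned}\mathbb E_kV'-V\le{}&-\theta P-r\theta\|x\|^2-\tfrac{r^2}2\|B\|^2-r^2\langle Z,2x-B\rangle\\&-\tfrac{2(1+r)}\theta\|Z\|^2+\left(\tfrac12+\tfrac2{\theta^2}\right)\mathbb E_k\|\xi\|^2.\end{aligned}$$

Young's inequality gives

$$r^2|\langle Z,2x-B\rangle|\le\tfrac{r\theta}2\|x\|^2+\tfrac{r^2}4\|B\|^2+\tfrac{2r^3+\theta r^2}\theta\|Z\|^2.$$

The lemma follows from $2r^3+\theta r^2=r^2(1+r)\le2r$ and $r\ge\frac12$. □

### A.2. Proof of Lemma 2

Let $\tilde H=H+\|t\|^2$. Substituting $u'=u-(t+c)$ and $t'=\beta(t+c)$ gives $\tilde H-\tilde H'=2\langle u,c\rangle-(1+\beta)\|t+c\|^2$. Therefore

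$$2\langle c,d\rangle=\tilde H-\tilde H'+\|t\|^2+\|c\|^2+\langle t',t+c\rangle.$$

The last term is at most $\|t'\|^2+\frac12\|t\|^2+\frac12\|c\|^2$. Thus $2\langle c,d\rangle-\frac32\|c\|^2\le H-H'+\frac52\|t\|^2$. Take $\mathbb E_k$ and use (3). □

### A.3. Proof of Lemma 3

Since $\frac r\theta|\langle Z,a\rangle|\le\frac14\|a\|^2+\theta^{-2}\|Z\|^2$ and $u=a+x$,

$$\tfrac12\|u\|^2+\tfrac14\|a\|^2+P+\frac{\|Z\|^2}{\theta^2}\le V\le2\|a\|^2+\|x\|^2+P+\frac{3\|Z\|^2}{\theta^2}.\tag{A.4}$$

Jensen's inequality and (2) give $\|A\|^2\le2hP$. By (A.1),

$$\|t\|^2\le2\theta^2\|x\|^2+2\|B\|^2\le2\theta^2\|x\|^2+8hP+4\|Z\|^2.$$

The middle expression is at most $32\Gamma$, and the last is at most $8(\theta+h/\theta)\Gamma$. This proves the first claim.

We have $\|x\|^2\le3\|u\|^2+\frac32\|a\|^2$, $\theta\le\lambda$ and $h\le\lambda^2$. So the last expression is also at most $12\lambda^2V$. With $\|u\|^2\le2V$ and $G=t-2\theta u$, this gives

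$$|H|\le(4+2\sqrt{24}+12)\lambda V\le26\lambda V,\qquad\|G\|^2\le28V.$$

For the last claim, let $R_k=\theta\sum_{j<k}r^{k-1-j}(v_k-\hat v_j)$. Then $R_1=0$ and $R'=rR+d$, so induction with (A.1) gives $a=\theta(R-x-B)$. Strong convexity and Jensen's inequality give $P\ge\frac q2\|R\|^2$. Hence

$$\|a\|^2\le3\theta^2\left(2P/q+\|x\|^2+\|B\|^2\right).$$

Substituting into (A.4) and using $\theta\le\frac12$ yields $V\le12(\theta/q+1/\theta)\Gamma\le24\tau\Gamma$. □

### A.4. Proof of Theorem 1

Since $v_1-v_0=-G_0$, inequality (2) for $F_{S_1}$ gives $\|G_1\|\le\|G_0\|$. Hence $V_1\le3\theta^{-2}\|G_0\|^2$.

The error $G_k-\nabla F(v_k)$ is a martingale whose first increment has variance at most $\nu h^2\|G_0\|^2$. Also $\|\nabla F(w_{m+1})\|\le\|G_m-\nabla F(v_m)\|+2\|G_m\|$. Therefore

$$\mathbb E\|\nabla F(w_{m+1})\|^2\le2\nu h^2\|G_0\|^2+2\sum_{k=1}^{m-1}\mathbb E\|\xi_k\|^2+8\,\mathbb E\|G_m\|^2.\tag{A.5}$$

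As $\nu h\le1/6$, combining (3) with Lemmas 2 and 3 gives

$$\mathbb E\|\xi_k\|^2\le4\nu h\,\mathbb E[H_k-H_{k+1}+80\lambda\Gamma_k].\tag{A.6}$$

Set $\Phi=V+12\nu h\theta^{-2}H$. From the definitions, $h\lambda/\theta^2\le8\Psi$, so $12\nu h\lambda/\theta^2\le10^{-3}$. Lemmas 1 and 3 and (A.6) now give

$$0.97V\le\Phi\le1.03V,\qquad\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k-0.9\,\mathbb E\Gamma_k\le\Big(1-\frac1{28\tau}\Big)\mathbb E\Phi_k.$$

Thus $\sum_{k<m}\mathbb E\Gamma_k\le1.15\,\mathbb EV_1$ and $\mathbb EV_m\le1.07e^{-(m-1)/(28\tau)}\mathbb EV_1$. Summing (A.6),

$$\sum_{k<m}\mathbb E\|\xi_k\|^2\le4\nu h\lambda(26+28+92)\,\mathbb EV_1\le14100\,\nu\Psi\|G_0\|^2.$$

Moreover, $\mathbb E\|G_m\|^2\le360\,\delta^{-2}e^{-(m-1)/(28\tau)}\|G_0\|^2$. Inserting both bounds into (A.5) proves the first claim. For the stated $m$ the factor is at most $0.3+0.2$, and (4) follows by conditioning on each $\tilde w_s$. □

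### A.5. Proof of Theorem 2

Let $Q=\nabla^2F$, $u_0=0$ and $p_k=u_k-u_{k-1}$. Then $t=-\beta p$, $J=\langle d,Qd\rangle$ and $u'=z-\xi$, where $z=(I-Q)d$. Since $0\preceq Q\preceq I$, a check in each eigendirection gives

$$\langle z,Qz\rangle+\|z-u\|^2\le\langle u,Qu\rangle+\|d-u\|^2.$$

So $U=\langle u,Qu\rangle+\|p\|^2$ satisfies $\mathbb E_kU'\le U-\delta\|p\|^2+2\mathbb E_k\|\xi\|^2$. Put $\Phi=H+10U/\delta$. Lemma 2 and (3) give

$$\mathbb E_kΦ'\le\Phi-\tfrac14J-7\|p\|^2.$$

Since $u=d+t$, we have $\|u\|^2\le2J/q+2\|p\|^2$ and $\langle u,Qu\rangle\le2J+2\|p\|^2$. With Young's inequality,

$$\frac{\|G\|^2}{4\delta}\le\frac\delta2\|u\|^2+\frac7\delta\|p\|^2\le\Phi\le80\tau\left(\tfrac14J+7\|p\|^2\right).$$

Also $\Phi_1\le22\|G_0\|^2/\delta$. Hence $\sum_{k<m}\mathbb EJ_k\le88\|G_0\|^2/\delta$ and $\mathbb E\|G_m\|^2\le88e^{-(m-1)/(80\tau)}\|G_0\|^2$. By (3) and (A.5), the contraction factor is at most $178\nu h/\delta+704e^{-(m-1)/(80\tau)}\le\frac12$. □

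## Appendix B. Proofs of divergence

### B.1. Three facts about the momentum recursion

With $u_0=0$, the inner loop reads

$$v_k=w_k+\beta u_{k-1},\qquad u_k=\beta u_{k-1}-G_k,\qquad w_{k+1}=w_k+u_k\qquad(k\ge1).$$

**Energy.** If $G_k=\nabla\psi(v_k)$ with $\psi$ convex and 1-smooth, then

$$\psi(v_k)+\tfrac12\|u_k\|^2\le\psi(v_1)\qquad(k\ge2).\tag{B.1}$$

This is a standard type of estimate. By (2),

$$\psi(v_k)\le\psi(v_{k-1})+\langle G_k,\beta u_{k-1}-G_{k-1}\rangle-\tfrac12\|G_k-G_{k-1}\|^2.$$

Adding $\frac12\|u_k\|^2$ turns the right side into $\psi(v_{k-1})+\frac{\beta^2}2\|u_{k-1}\|^2-\frac12\|G_{k-1}\|^2$. Now use $u_1=-G_1$ and induction.

**Forced oscillation.** Suppose a scalar coordinate has $G_l=\alpha^2v_l+g_l$ for $j\le l<k$, where $0<\alpha\le1$ and $(\delta+\alpha^2)(k-j)\le1$. Put $\chi_l=u_{l-1}+\mathrm i\alpha w_l$. Then

$$\chi_k=e^{\mathrm i\alpha(k-j)}\chi_j-\sum_{l=j}^{k-1}e^{\mathrm i\alpha(k-l)}g_l+O\Big((\delta+\alpha^2)(k-j)\Big(|\chi_j|+\sum_{l=j}^{k-1}|g_l|\Big)\Big).\tag{B.2}$$

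Indeed, substitution gives

$$\chi_{l+1}=(1+\mathrm i\alpha)\big(\chi_l-g_l-(\delta+\beta\alpha^2)u_{l-1}\big)-\mathrm i\alpha^3w_l.$$

This equals $e^{\mathrm i\alpha}(\chi_l-g_l)+O((\delta+\alpha^2)(|\chi_l|+|g_l|))$. Grönwall's inequality bounds every $|\chi_l|$ by $O(|\chi_j|+\sum|g_l|)$, and summing the errors proves (B.2). Note also that $\alpha v_k=\operatorname{Im}\chi_k+O(\alpha|\chi_k|)$.

**Free oscillation.** If $G_k=\omega^2(v_k+R)$ for a constant $R$, then both $v_k+R$ and $w_k+R$ obey $X_{j+1}=(1-\omega^2)((1+\beta)X_j-\beta X_{j-1})$. Under (5), the characteristic roots are $\varrho e^{\pm\mathrm i\tilde\omega}$, where

$$\varrho^2=\beta(1-\omega^2),\qquad\sin^2\tilde\omega=\frac{\omega^2(1+\beta)^2-\delta^2}{4\beta}.$$

Thus $\tilde\omega=\omega(1+O(\varepsilon))$ is continuous in $\omega$, and $1-\varrho\cos\tilde\omega=O(\varepsilon\omega)$. Consequently,

$$X_j=\varrho^j(X_0\cos\tilde\omega j+Y\sin\tilde\omega j),\qquad Y=O\big(|X_1-X_0|/\omega+\varepsilon|X_0|\big).\tag{B.3}$$

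### B.2. Proof of Lemma 4

Use the superscript $z$ for the coordinate $x+\varepsilon y$, and let $p_k=\ell(v^z_k)_+$ be the wall force. By (B.1),

$$v^x_k=O(1),\qquad\|u_k\|+\vartheta|v^y_k|+\sqrt\ell\,(v_k^z)_+=O(\omega).$$

Hence $p_k=O(\varepsilon\omega)$. Since $d_k=\beta u_k-G_k$,

$$d_k^x=u_k^x+O(\varepsilon\omega),\qquad d_k^y=u_k^y+O(\varepsilon^2\omega).\tag{B.4}$$

*Step 1: approach.* Let $k_0$ be the first step with $v^z_k>0$. Until then $y=0$. Apply (B.2) to $x$ with $\alpha=\omega$ and $g_l=-\gamma$. For $k\le\min\{k_0,2/\omega\}$,

$$v^x_k=-\cos\omega k+O(\varepsilon),\qquad u^x_{k-1}=\omega(\sin\omega k+O(\varepsilon)).$$

Since $\cos2<0$, it follows that $\omega k_0=\pi/2+O(\varepsilon)$. Moreover, $u^x_{k_0-1}=\omega(1+O(\varepsilon))$ and $w^x_{k_0}=O(\omega)$.

*Step 2: contact.* Let $k_1$ be the first step after $k_0$ with $v^z_k\le0$, and put $\alpha^2=(1+\varepsilon^2)\ell$. For $k_0\le k<k_1$,

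$$G^z_k=\alpha^2v^z_k+g_k,\qquad g_k=\omega^2v_k^x-\gamma+\varepsilon\vartheta^2v_k^y=O(\varepsilon\alpha\omega).$$

For $k_0\le k\le\min\{k_1,k_0+4/\alpha\}$, (B.2) gives

$$u^z_{k-1}=\omega\big(\cos\alpha(k-k_0)+O(\varepsilon)\big),\qquad\alpha v^z_k=\omega\big(\sin\alpha(k-k_0)+O(\varepsilon)\big).\tag{B.5}$$

Since $\sin4<0$, the contact ends within this range. At $k_1$ the coordinate crosses zero downwards, so the sine is $O(\varepsilon)$ and the cosine is at most $O(\varepsilon)$. Thus $\alpha(k_1-k_0)=\pi+O(\varepsilon)$ and $u^x_{k_1-1}=-\omega(1+O(\varepsilon))$. At every step $u^x_k-u^x_{k-1}=-p_k+O(\omega^2)$, so

$$\sum_{k=k_0}^{k_1-1}p_k=2\omega(1+O(\varepsilon)).$$

*Step 3: retreat.* Let $T=\lfloor\varepsilon\min\{1/\omega,1/\vartheta^2\}\rfloor$. While $p_k=0$, the velocity $u^x_k$ changes by $O(\omega^2)$ per step. By induction and (B.4), for $k_1\le k\le k_1+T$ we have $p_k=0$, $u^x_k=-\omega(1+O(\varepsilon))$ and $d^z_k<0$.

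*Step 4: oscillation of $y$.* Apply (B.2) to $y$ from time $k_0$, with frequency $\vartheta$ and forcing $\varepsilon p_l\ge0$. Both $\vartheta(k_1-k_0)$ and $(\delta+\vartheta^2)(k_1+T-k_0)$ are $O(\varepsilon)$. Together with (B.4), this gives

$$v^y_k-v^y_{k-1}=-2\varepsilon\omega\big(\cos\vartheta(k-k_1)+O(\varepsilon)\big)$$

on $\mathcal K=\{k_1+1,\dots,k_1+T\}$. Since $\vartheta T\ge1/\varepsilon-1$, the squared cosines sum to $T(\frac12+O(\varepsilon))$. The sum in the lemma is therefore at least $\varepsilon^2\omega^2T$, and $T\ge\frac\varepsilon2\min\{1/\omega,1/\vartheta^2\}$. Finally, $\omega(k_1+T-k_0)=O(\varepsilon)$, so $\omega k=\pi/2+O(\varepsilon)$ on $\mathcal K$. □

### B.3. Proof of Theorem 3

Take $\omega=\delta/\varepsilon$. Since $h/\delta^2\ge C$, condition (5) holds. Let $\bar\sigma_j$ be the mean sign in $S_j$. Starting from $-1$,

$$G_k=\omega^2v_k+\ell(v_k)_++e_k,\qquad e_k=\varepsilon\ell\sum_{j\le k}\bar\sigma_j\big((v_j)_+-(v_{j-1})_+\big).$$

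Step 1 of Appendix B.2 applies unchanged. For Step 2, take $\alpha=\sqrt\ell$ and $g_k=\omega^2v_k+e_k$. As long as $|\chi_j|\le2\omega$, the increments of $v$ are $O(\omega)$, so $g_k=O(\varepsilon\alpha\omega)$ during the first $4/\alpha$ steps of contact. Then (B.2) gives $|\chi_{k+1}|\le(1+O(\varepsilon))\omega$, which closes the induction. Hence (B.5) and the exit estimates hold on every sample path.

*The error at exit.* Put $R=e_{k_1}/\omega^2$. We have $\mathbb E\bar\sigma_j=0$ and $\mathbb E\bar\sigma_j^2=\nu$. The expectation of a convex function of a sample sum is no larger without replacement than with it (Hoeffding, 1963, Theorem 4). Applying this to the smaller of $S_j$ and its complement gives $\mathbb E\bar\sigma_j^4\le12\nu^2$.

By (B.5), $R$ is a martingale sum of $O(1/\alpha)$ terms. Their predictable coefficients are $O(\varepsilon\alpha^2/\omega)$, and the squares of these coefficients sum to $(\frac\pi2+O(\varepsilon))\varepsilon^2\alpha^3/\omega^2$. Orthogonality and Burkholder's inequality give

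$$\mathbb ER=0,\qquad\mathbb ER^2\ge\nu\varepsilon^2\alpha^3/\omega^2=\varepsilon^7\nu h^{3/2}/\delta^2,\qquad\mathbb ER^4=O((\mathbb ER^2)^2).$$

By Hölder's inequality, $\mathbb ER_+=\frac12\mathbb E|R|=\Omega(\sqrt{\mathbb ER^2})$. So for large $C$,

$$\mathbb E[R^2;\,R\ge1/\varepsilon]\ge(\mathbb ER_+)^2-\varepsilon^{-2}\ge8.$$

*No return to the wall.* Suppose $R\ge1/\varepsilon$. While $v$ stays nonpositive, $X_j=v_{k_1+j}+R$ follows (B.3), with $R-O(\omega)\le X_0\le R$ and $Y=O(\varepsilon R)$. In particular,

$$|X_j|\le e^{-\delta j/2}(1+O(\varepsilon^2))R.$$

For $\tilde\omega j\le1$ we have $X_j>0$. So $G$ is positive, the velocity stays negative, and $v$ decreases. For $\tilde\omega j\ge1$ we have $\delta j\ge\varepsilon/2$, so $X_j\le R$. Thus $v$ never becomes positive again.

Since $k_1\le1/\delta$ and $m\ge C/\delta$, we obtain $w_{m+1}=(1-\omega^2)X_{m-k_1}-R\le-R/2$. Hence $\mathbb E[\tilde w_1^2;\tilde w_1<0]\ge2$. The iteration is positively homogeneous, so induction gives $\mathbb E[\tilde w_s^2;\tilde w_s<0]\ge2^s$. The theorem follows because $F'(x)=\omega^2x$ for $x<0$. □

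### B.4. Proof of Theorem 4

*Choice of $\omega$.* Let $M=\min\{h/\bar\delta^2,h^2/\bar\delta^3\}$. Since $h/\bar\delta\le\sqrt M$, the hypothesis gives $M\ge Cb/2$. For large $C$, every $\omega\in[\bar\delta/\varepsilon,2\bar\delta/\varepsilon]$ then satisfies (5). Across this interval $\tilde\omega m$ changes by more than $2\pi$, because $\bar\delta m\ge1$. Choose $\omega$ so that

$$\tilde\omega m\equiv3\pi/2\pmod{2\pi}.\tag{B.6}$$

Start with $x_{\rm root}=-1$ and all other coordinates zero.

*The good event.* Let $\mathcal G_s$ be the event that the $bm$ indices $i$ drawn in outer iteration $s$ are distinct and differ from those drawn in iteration $s-1$. A union bound over at most $\frac32b^2m^2$ pairs shows that $\mathcal G_s$ has conditional probability at least $1-3b^2m^2/n$ given the past. We work on $\mathcal G_1\cap\dots\cap\mathcal G_{\bar s}$.

*Offsets.* Write the block of $G_k$ at each node as $\nabla\varphi$ plus an offset. By (8), the initial offset is $(\vartheta^2x_{\mathsf a}/(2N),0)$, or zero at the root. Let $\Delta$ denote the change of a coordinate from $v_{k-1}$ to $v_k$. By (7), each $(i,\sigma)\in S_k$ makes the following changes for every internal node $\mathsf a$, and no others:

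- it adds $\frac{\vartheta^2}{2b}(\pm\sigma\Delta y_{\mathsf a}+\Delta x_{\mathsf ai^\pm})$ to the offset of $x_{\mathsf ai^\pm}$;
- it adds $\frac{\vartheta^2}{2b}\sigma(\Delta x_{\mathsf ai^+}-\Delta x_{\mathsf ai^-})$ to the offset of $y_{\mathsf a}$.

Call a node of depth $s$ *active with amplitude $\rho>0$* if its coordinates in $\tilde w_s$ are $(-\rho,0)$, all its strict descendants are at zero, and, when $s\ge1$, its index $i$ was drawn in iteration $s$. The root is active with amplitude 1.

*Motion of an active node.* Consider such a node $\mathsf a$ during iteration $s+1\le\bar s$. Its own index is not drawn, so its $x$-offset stays equal to $-\gamma\rho$, where $0\le\gamma\le\vartheta^2/(2N)\le\varepsilon\omega^2$. Each child stays at zero up to and including the point $v_k$ at which its index is drawn, and that happens at most once. So the $y$-offset of $\mathsf a$ stays zero. The node therefore follows exactly $\rho$ times the trajectory of Lemma 4. Also $\mathcal K\subseteq[m]$, because $\omega m\ge1/\varepsilon$.

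*Motion of its children.* Fix $k\in\mathcal K$ with $\Delta y_{\mathsf a}\ne0$, and fix $(i,\sigma)\in S_k$. Exactly one of the two children $\mathsf ai^\pm$ receives the positive $x$-offset $\omega^2R$, where

$$R=\frac{\vartheta^2|\Delta y_{\mathsf a}|}{2b\omega^2}.$$

It keeps this offset until the iteration ends. By (B.1) for $\psi(x)=\omega^2(x^2/2+Rx)$, its $x$-coordinate stays nonpositive. So its wall is never active, and its $y$-coordinate and descendants stay at zero.

The sequence $X_j=w^x_{k+j}+R$ for this child follows (B.3) with $X_0=R$ and $Y=O(\varepsilon R)$. By Lemma 4 and (B.6), $\tilde\omega(m+1-k)\equiv\pi+O(\varepsilon)$ modulo $2\pi$. Hence $X_{m+1-k}\le0$, and the child is active with amplitude at least $R$.

*Growth.* Each such step produces $b$ distinct active children. By Lemma 4, their squared amplitudes sum to at least

$$\frac{\vartheta^4\rho^2}{4b\omega^4}\cdot\frac{\varepsilon^3}2\min\left\{\omega,\frac{\omega^2}{\vartheta^2}\right\}\ge\frac{\varepsilon^{14}M}{64b}\rho^2\ge4\rho^2$$

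for large $C$. By induction, the squared amplitudes at depth $s$ sum to at least $4^s$. By (8), an active node contributes at least $\omega^4\rho^2$ to $\|\nabla F(\tilde w_s)\|^2$, while $\|\nabla F(\tilde w_0)\|^2=\omega^4$. □

### B.5. Proofs of the corollaries

*Corollary 1.* Here $h=1$ and $\kappa^{-1/2}\le\delta\le2\kappa^{-1/2}$. So $\Psi\le2\kappa$, $\tau\le3\sqrt\kappa$ and $h^{3/2}/\delta^2\ge\kappa/4$. Apply Theorems 1 and 3, noting that $\nu\ge1/(2b)$ when $b\le n/2$. □

*Corollary 2.* The hypotheses give $\bar\delta=\delta$, and $M\le\Psi\le M+\sqrt M$. By Theorems 1 and 4, the tuning is safe when $M/b$ is below one absolute constant and unsafe when it is above another. The equation $M=b$ has the solution $h=\max\{b\delta^2,\sqrt b\,\delta^{3/2}\}$. □

*Corollary 3.* For the general upper bound, use Theorem 1 with $h=5\cdot10^{-6}$ and $\delta=\min\{b,\kappa\}^{-1/2}$. For quadratics, use Theorem 2 with $h=10^{-3}$ and $\delta=1/\min\{b,\sqrt\kappa\}$.

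For the lower bound, Theorem 4 shows that every safe tuning has $(h/\bar\delta)^2\le M<Cb$. Run it on $f_i(w)=qw^2/2$ from $w=1$. By (B.1), all iterates stay in $[-1,1]$ and $|u_k|\le\sqrt q$. The recursion for $u_k$ also gives $|u_k|\le q\min\{m,1/\delta\}$. So every step, including the full-gradient step, moves $w$ by at most $q/\bar\delta$. Halving $|F'|^2$ therefore takes at least $\bar\delta/(4q)$ steps, and

$$\frac{\bar\delta}q\ge\max\left\{\frac1{\sqrt q},\frac{\kappa\bar\delta}h\right\}\ge\max\left\{\sqrt\kappa,\frac\kappa{\sqrt{Cb}}\right\}.\qquad\square$$

## References

Assran, M., & Rabbat, M. (2020). On the convergence of Nesterov's accelerated gradient method in stochastic settings. In *International conference on machine learning*. arXiv:2002.12414.

Choquette-Choo, C. A., Ganesh, A., & Thakurta, A. (2024). Optimal rates for O(1)-smooth DP-SCO with a single epoch and large batches. arXiv:2406.02716.

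Driggs, D., Ehrhardt, M. J., & Schönlieb, C.-B. (2022). Accelerating variance-reduced stochastic gradient methods. *Mathematical Programming*, *191*, 671–715.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Lessard, L., Recht, B., & Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, *26*, 57–95.

Morwani, D., Meterez, A., Nair, P., & Kakade, S. (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.

Nesterov, Y. (2004). *Introductory lectures on convex optimization: A basic course*. Kluwer Academic.

Nguyen, L. M., Liu, J., Scheinberg, K., & Takáč, M. (2017a). SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *International conference on machine learning* (pp. 2613–2621).

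Nguyen, L. M., Liu, J., Scheinberg, K., & Takáč, M. (2017b). Stochastic recursive gradient algorithm for nonconvex optimization. arXiv:1705.07261.

Nitanda, A. (2014). Stochastic proximal gradient descent with acceleration techniques. In *Advances in neural information processing systems* (pp. 1574–1582).

Velikanov, M., Kuznedelev, D., & Yarotsky, D. (2023). A view of mini-batch SGD via generating functions: Conditions of convergence, phase transitions, benefit from negative momenta. In *International conference on learning representations*. arXiv:2206.11124.

Wang, J.-N., Huang, Z., Li, K., Wang, Z., & Wu, L. (2026). Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.

Wang, Z., Ji, K., Zhou, Y., Liang, Y., & Tarokh, V. (2019). SpiderBoost and momentum: Faster variance reduction algorithms. In *Advances in neural information processing systems* (pp. 2406–2416).

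Yang, Z. (2024). SARAH-M: A fast stochastic recursive gradient descent algorithm via momentum. *Expert Systems with Applications*, *238*, Article 122295.

Zames, G., & Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, *6*, 89–108.
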